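\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{PartCache: A Three-Halves Memory--Communication Law for Black-Box Split Fine-tuning with Frozen Client Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Temporal compression saves uplink traffic in split fine-tuning by keeping the activation of every training sample on the server. We determine the worst-case price of keeping less. We take the client layers to be frozen, which is the case most favorable to reuse, and let the server evaluate its $L$-smooth loss as a black box. Suppose its memory falls short of the $n$ activations by a fraction $\delta$. For small $\eps$, a sufficient polynomial evaluation budget, and large enough dimensions, the optimal uplink cost of reaching an $\eps$-stationary point from initial gap $\Delta$ is $\Theta(\delta^{3/2}\sqrt n\,L\Delta/\eps^2)$ activations' worth of bits. For convex losses with a minimizer of norm at most $R$, the optimal cost of accuracy $\eps$ is $\delta^{3/2}\sqrt{nLR^2/\eps}$, up to a logarithmic factor. The lower bounds allow any use of the memory, any client-side encoder, and a free downlink. They are attained by PartCache, which stores whole activations and, in the convex case, replaces them at random. In this regime, sketching or quantizing the cache cannot improve the worst-case rate, and a cache that misses a constant fraction of the data saves only a constant factor for non-convex losses.
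\end{abstract}

\section{Introduction}
In split federated learning (SFL)~\cite{splitfed}, clients run the first layers of a model and upload the resulting activations to a server, which runs the rest. For large language models, these uploads dominate the traffic. Li \textit{et al.}~\cite{splitcom} observed that the activation of a given sample barely changes during parameter-efficient fine-tuning. Their system, SplitCom, caches activations on the server and uploads one again only when it has changed. They report uplink savings of up to 98.8\%.

However, these savings require \textit{server memory proportional to the dataset}. SplitCom shrinks its client caches by random projection but leaves the server cache uncompressed, at 24.41\,GB for GPT-2 XLarge. The earlier AQ-SGD method reports about 1\,TB for a model of the same size~\cite{aqsgd}. Could a smaller cache, filled more cleverly, retain most of the benefit? The analyses of these methods do not answer this question, since they assume a complete cache.

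We answer it in the worst case. To isolate the role of memory, we freeze the client layers. A server with room for all $n$ activations then needs one upload per sample, and every further upload is caused by lack of memory. We count uplink bits and let the server use its memory in any way, provided that it accesses its loss through value and gradient evaluations. Let $\delta$ be the fraction by which the memory falls short. Our contributions are the following.
\begin{itemize}
\item We prove that, for small $\eps$ and large enough dimensions, every protocol needs $\Omega(\delta^{3/2}\sqrt n\,L\Delta/\eps^2)$ uploads on some smooth non-convex problem. This holds for any finite evaluation budget, and the required dimensions depend only on its logarithm. For convex problems we prove $\Omega(\delta^{3/2}\sqrt{nLR^2/\eps})$, up to a factor logarithmic in the budget and the problem parameters.
\item We give a protocol, PartCache, that matches the first bound up to a constant and, for polynomial budgets, the second up to logarithms. Both upper bounds hold in finite precision.
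\item We show that the non-convex rate persists when activations drift slowly enough. For convex losses, we show that pinning a prescribed set of samples in the cache is suboptimal.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work. Sec.~\ref{sec:design} gives the model and the protocol. Sec.~\ref{sec:analysis} states the bounds, Sec.~\ref{sec:ext} extends them, and Sec.~\ref{sec:conclusion} concludes. The main proofs are in the appendices.

\section{Related Work}
\label{sec:related}
\textbf{Temporal compression.} AQ-SGD~\cite{aqsgd} quantizes the change in each activation, SplitCom~\cite{splitcom} skips small changes, and SplitLite~\cite{splitlite} sends low-rank approximations of them. Each keeps a reference for every sample and bounds the effect of compression error on convergence. We know of no earlier lower bound for split training in which the cache size appears.

\textbf{Finite-sum complexity.} Without a cache, SPIDER~\cite{spider} uses $O(n+\sqrt nL\Delta/\eps^2)$ component gradients. Peng \textit{et al.}~\cite{peng} recently proved this optimal for individually smooth components. For convex components, Woodworth and Srebro~\cite{ws} proved the lower bound $\Omega(\sqrt{nLR^2/\eps})$, which also covers proximal queries. These bounds charge for every evaluation. They do not bound communication, because evaluations on cached samples are free. Our hard instances borrow the gated chain of Carmon \textit{et al.}~\cite{cdhs}, the dead zones of~\cite{ws}, and the idea in~\cite{peng} of spreading a hidden direction weakly over many components. The new requirement is that progress must stall even when almost all components are available at once.

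\textbf{Memory and data movement.} Lower bounds on cache traffic go back to Hong and Kung~\cite{hongkung}, who fix the computation graph. Our passage from samples to bits follows the incompressibility argument of Dwork \textit{et al.}~\cite{dgn} for memory-bound functions. Marsden \textit{et al.}~\cite{marsden} trade memory against oracle queries for a single convex function. Wang \textit{et al.}~\cite{minibatchprox} and Agarwal \textit{et al.}~\cite{laggard} give upper bounds for stochastic methods that reuse a stored mini-batch.

\textbf{Proximal variance reduction.} Our convex protocol combines corrected local problems as in DANE~\cite{dane}, per-sample anchors as in Point-SAGA~\cite{pointsaga}, and outer acceleration as in Catalyst~\cite{catalyst}. Its dependence on $\delta$ comes from sampling nearly the whole dataset without replacement.

\section{Design of PartCache}
\label{sec:design}
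\subsection{Overview}
There are $n\ge2$ samples. Sample $j$ has a fixed activation $a_j\in\mathcal A=\{0,\dots,2^b-1\}^D$, which occupies $B=bD$ bits. The server trains $y\in\R^p$. Its frozen layers and the label of sample $j$ define a loss $h_j:\R^D\times\R^p\to\R$. The objective is
\begin{equation}
F(y)=\frac1n\sum_{j=1}^nf_j(y),\qquad f_j(y)=h_j(a_j,y).
\end{equation}

\textbf{Server.} A server with $S$ bits of memory is a machine with $2^S$ states and a fixed initial state. In each step it does one of three things:
\begin{itemize}
\item it queries any $(j,a,y)$ and receives $h_j(a,y)$ and $\nabla h_j(a,y)$;
\item it reads one uplink bit;
\item it halts and outputs a point $\hat y$.
\end{itemize}
The action is an arbitrary function of the state. The next state is an arbitrary function of the state and of what was received. Both functions may depend on a shared random tape. The server makes at most $Q$ queries.

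\textbf{Clients.} We merge the clients into one party with unlimited memory and computation. It knows all $a_j$ and sees all queries and answers, so the downlink is free. It has no other access to the $h_j$.

\textbf{Cost.} A protocol costs $U$ \emph{uploads} if it always reads at most $UB$ bits. The bits need not encode activations.

PartCache stores $s=n-m$ whole activations and streams the other $m$ through one buffer. We write $C$ for the cached set, $M$ for its complement, and $\delta=m/n$.

\subsection{Lazy Corrections for Non-convex Losses}
\label{sec:lazy}
Here $C$ is fixed. The server computes the cached part of the gradient directly and maintains an estimate $g$ of $\nabla F_M$, where $F_M=\frac1n\sum_{j\in M}f_j$. Set $\eta=\eps/(300L)$, $N=\lceil12\Delta/(\eta\eps)\rceil$ and $\mu=\lceil\sqrt m\rceil$. Starting from $y=0$, group the iterations into blocks of $\lceil1/\delta\rceil$. Let $x_i$ be the iterate at the start of block $i\ge0$.

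\textbf{Step 1:} If $\mu$ divides $i$, stream $M$ and set $g=\nabla F_M(x_i)$. Otherwise upload $\mu$ independent uniform samples $j$ from $M$, and add $\frac\delta\mu\sum_j(\nabla f_j(x_i)-\nabla f_j(x_{i-1}))$ to $g$.

\textbf{Step 2:} In each iteration of the block, set
\[
\hat g=g+\frac1n\sum_{j\in C}\nabla f_j(y),\qquad y\gets y-\eta\,\frac{\hat g}{\|\hat g\|}.
\]
If $\hat g=0$, any unit direction may be used. The output is the iterate at a uniformly random time in $\{0,\dots,N-1\}$.

\subsection{Cache Rotation for Convex Losses}
\label{sec:rotate}
Set $\lambda=8mL/n^2$ and
\[
\prox(x)=\arg\min_z\Big\{F(z)+\frac\lambda2\|z-x\|^2\Big\}.
\]
PartCache runs an accelerated proximal point method, specified in Appendix~\ref{app:upper}. If $m>n/2$, it computes $\prox(x)$ by SVRG~\cite{svrg} without using the cache.

If $m\le n/2$, each sample has an \emph{anchor}, initially $x$, and $g_j$ denotes $\nabla f_j$ at that anchor. Write $\bar g$ and $\bar g_C$ for the averages of $g_j$ over all samples and over $C$. Write $\bar f_C$ for the average of $f_j$ over $C$. One round is as follows.

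\textbf{Step 1:} Draw two disjoint $m$-sets $M_1,M_2$ uniformly at random. Let $C_1,C_2$ be their complements.

\textbf{Step 2:} For $i=1,2$, change the cache to $C_i$ and stream $M_i$ to compute $\bar g-\bar g_{C_i}$. Then run gradient descent on cached data, starting at $x$, to find $z_i$ with
\begin{equation}
\label{eq:local}
\|\nabla\bar f_{C_i}(z_i)+\bar g-\bar g_{C_i}+\lambda(z_i-x)\|\le\xi,
\end{equation}
where $\xi$ is a tolerance.

\textbf{Step 3:} Make $z_1$ the anchor of the samples in $C_1$, and $z_2$ the anchor of those in $M_1\subseteq C_2$.

A round costs at most $4m$ uploads. There are only two anchors at a time, and the sets can be read from the random tape. No table of per-sample gradients is stored.

\section{Complexity Analysis}
\label{sec:analysis}
\begin{assumption}[Smoothness]
\label{as:smooth}
Each $h_j(a,\cdot)$ is $L$-smooth, each $\nabla h_j(\cdot,y)$ is $L_a$-Lipschitz, and $\|\nabla f_j(0)\|\le G$.
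\end{assumption}

\begin{assumption}[Problem class]
\label{as:class}
One of the following holds.

\textup{(N)} $F(0)-\inf F\le\Delta$. A solution is a point with $\|\nabla F(\hat y)\|\le\eps$. Put $\kappa=L\Delta/\eps^2$ and $G_0=96n\eps$.

\textup{(C)} Each $h_j(a,\cdot)$ is convex, and $F$ has a minimizer of norm at most $R$. A solution is a point with $F(\hat y)-\min F\le\eps$. Put $\kappa=\sqrt{LR^2/\eps}$ and $G_0=LR$.
\end{assumption}

A protocol is \emph{correct} if it outputs a solution with probability at least $2/3$ on every instance. We assume $\kappa\ge2$, $G\ge G_0$ and $L_a>0$. Put $\Lambda=1$ in class (N) and $\Lambda=\log(n\kappa Q)$ in class (C). The constants $c,c_1,c_2$ and those in $O(\cdot)$ are absolute.

\begin{lemma}[Cost of a proximal step]
\label{lem:prox}
In class \textup{(C)}, let $\|x\|\le R$ and $0<\omega<1/2$. Once its cache is filled, PartCache finds $z$ with $\E\|z-\prox(x)\|^2\le\omega^2R^2$ using $O(m\log(n/\omega))$ uploads.
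\end{lemma}
\begin{proof}See Appendix~\ref{app:prox}.\end{proof}

\begin{theorem}[Upper bound]
\label{thm:upper}
Let Assumptions~\ref{as:smooth} and~\ref{as:class} hold, and let $1\le m\le n$. PartCache is correct with $\mathrm{poly}(n,\kappa)$ queries and $(n-m+1)B+W$ bits of memory, where $W=O(p\log^2(np\kappa G/G_0))$. Its cost is
\begin{align*}
\textup{(N)}\quad&U=O\big(n+\delta^{3/2}\sqrt n\,\kappa\big),\\
\textup{(C)}\quad&U\le n+O\big((m+\delta^{3/2}\sqrt n\,\kappa)\log(n\kappa)\big).
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

For the converse, first consider an algorithm with unlimited memory that queries the $f_j$ directly. Fix $1\le k\le n-1$. Cut its queries greedily into \emph{phases}: each phase is a maximal run of consecutive queries that involves at most $n-k$ distinct samples. The output is assigned to the last phase, and a run without queries has one phase.

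\begin{lemma}[Many phases are necessary]
\label{lem:phases}
Suppose that $P_0=\lfloor c\sqrt k\,\kappa/(n\Lambda)\rfloor\ge1$. For each class there are a fixed function $f_0$ and random functions $f_1,\dots,f_n$ on some $\R^{p_0}$ with the following properties.
\begin{enumerate}
\item All are $L$-smooth, and convex in class \textup{(C)}. The average $F$ of $f_1,\dots,f_n$ satisfies Assumption~\ref{as:class}, and $\|\nabla f_j(0)\|\le G_0$.
\item The functions $f_j-f_0$ and their gradients are bounded by some $H=\mathrm{poly}(n,L,\Delta,R)$.
\item An algorithm with at most $Q$ queries outputs a solution within $P_0$ phases with probability at most $0.02$.
\end{enumerate}
Here $p_0=O(\kappa(n+\log(\kappa Q)))$ in class \textup{(N)}, and $p_0=\mathrm{poly}(n,\kappa,Q)$ in class \textup{(C)}.
\end{lemma}
\begin{proof}See Appendix~\ref{app:phases}.\end{proof}

\begin{theorem}[Lower bound]
\label{thm:lower}
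Let $1\le m\le n$, $p\ge p_0$ and $D\ge D_0$, where $D_0=\mathrm{poly}(n,L,\Delta,R,1/L_a,\log Q)$. Every protocol that is correct under Assumptions~\ref{as:smooth} and~\ref{as:class}, makes at most $Q$ queries, and has $S\le(n-m)B$ bits of memory costs
\begin{equation}
\label{eq:lower}
U\ge\frac m4\left\lfloor\frac{c\sqrt{m/2}\;\kappa}{n\Lambda}\right\rfloor .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{corollary}[Three-halves law]
\label{cor:law}
Let $S=(n-m)B$ with $1\le m\le n-2$, and let $Q$ be a sufficiently large polynomial in $n$ and $\kappa$. Let $p\ge p_0$ and $D\ge\max\{D_0,W\}$. Suppose that $\delta^{3/2}\kappa/(\sqrt n\,\Lambda)$ exceeds a large enough absolute constant. Then the least cost of a correct protocol in class \textup{(N)} is
\[
\Theta\big(\delta^{3/2}\sqrt n\,L\Delta/\eps^2\big).
\]
In class \textup{(C)} it is within a factor $O(\log(n\kappa))$ of
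\[
\delta^{3/2}\sqrt{nLR^2/\eps}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $m+2\le3m$ in place of $m$. This fits in $S$ bits because $W\le B$. The hypothesis on $\kappa$ makes the term $\delta^{3/2}\sqrt n\,\kappa$ dominate $n$ and makes the floor in~\eqref{eq:lower} positive. Finally, $m^{3/2}/n=\delta^{3/2}\sqrt n$.
\end{proof}

\textbf{Insights.} The exponent $3/2$ has two sources. An average estimated from all but $m$ of $n$ samples has error of order $\sqrt m/n$, which sets how often the server needs missing data. Each time, it needs about $m$ uploads.

In the regime of Corollary~\ref{cor:law}, a server that can hold half of the activations has the same non-convex rate as one that can hold two. Theorem~\ref{thm:lower} does not restrict what the memory contains, so it covers random projections, lower precision, coresets and learned surrogates.

These are worst-case statements about black-box losses in high dimension. They leave room for compression that exploits a particular architecture or data distribution. They show that a guarantee for such compression cannot follow from smoothness and Lipschitz assumptions alone.

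\section{Extensions to Other Caching Regimes}
\label{sec:ext}
\subsection{Extension to Slowly Drifting Activations}
Now let the clients train a common adapter $x$, so that $f_j(x,y)=h_j(a_j(x),y)$. We combine PartCache with a Euclidean version of the reuse test in~\cite{splitcom}.

\begin{proposition}
Suppose that each $f_j$ is $L$-smooth in $(x,y)$, that $F(0)-\inf F\le\Delta$, and that each $a_j$ is $A$-Lipschitz. Suppose that using $a$ in place of $a_j(x)$ changes the backpropagated gradient by at most $\Gamma\|a-a_j(x)\|$. Let each upload have error at most $\eps/(900n\Gamma)$. With $n-m$ cached activations, an $\eps$-stationary point can be found with probability $2/3$ using
\[
O\big(n+(\delta^{3/2}\sqrt n\,L+nA\Gamma)\Delta/\eps^2\big)
\]
uploads, plus refresh flags and one scalar per iteration.
\end{proposition}
\begin{proof}
Run Sec.~\ref{sec:lazy} on $(x,y)$. The scalar is the norm of the client's part of $\hat g$. Refresh a cached activation whenever its error exceeds $L\eta/\Gamma$. Staleness adds at most $L\eta$ to the error of $\hat g$. Upload errors add at most $2\mu\Gamma\cdot\eps/(900n\Gamma)\le L\eta$ to the error of $g$. The constant $40$ in~\eqref{eq:ngd} therefore becomes $48$, which still suffices.

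Between two refreshes of a sample, $x$ moves by at least $L\eta/(2A\Gamma)$. The whole path has length at most $2N\eta$. Hence each sample is refreshed $O(A\Gamma\Delta/\eps^2)$ times.
\end{proof}

The non-convex rate is thus unchanged when $A\Gamma\le\delta^{3/2}L/\sqrt n$.

\subsection{Extension to Pinned Caches}
A fixed cached set is optimal in class (N). In class (C), prescribing the cached set loses a factor of $\delta^{-1/2}$, up to logarithms.

\begin{proposition}
Let $m\ge2$. Suppose that a server stores the activations of a prescribed, non-random set of $n-m$ samples and has at most $\lfloor m/2\rfloor B$ further bits. In class \textup{(C)}, if $\kappa/(\sqrt n\,\Lambda)$ and the dimensions are large enough, correctness requires $U=\Omega(\delta\sqrt n\,\kappa/\Lambda)$.
\end{proposition}
\begin{proof}
Give the prescribed samples zero loss and zero activation. What remains is a problem with $m$ samples, memory $\lfloor m/2\rfloor B$ and accuracy $\eps/\delta$. Apply Theorem~\ref{thm:lower} with $(n,m,\kappa)$ replaced by $(m,\lceil m/2\rceil,\sqrt\delta\,\kappa)$.
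\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We determined how server memory trades against uplink traffic in black-box split fine-tuning with frozen client layers. At high accuracy and in high dimension, the worst-case traffic scales as the $3/2$ power of the missing fraction of the cache. This is tight up to constants for non-convex losses and up to logarithms for convex ones.

It remains open whether the logarithms can be removed. We have also not determined the trade-off at moderate accuracy in fixed dimension, where low-order bits of an activation stop mattering and lossy caches can help.

\appendices
\section{Proof of Lemma~\ref{lem:prox}}
\label{app:prox}
Put $z^*=\prox(x)$. The map $I-\prox$ is nonexpansive and vanishes at a minimizer of $F$, so $\|x-z^*\|\le2R$.

\textit{Case $m\le n/2$.} Put $d_j=g_j-\nabla f_j(z^*)$ and $V=\frac1n\sum_j\|d_j\|^2$. Initially $V\le4L^2R^2$. Fix $i\in\{1,2\}$ and write $C=C_i$ and $z=z_i$. Since $\nabla F(z^*)+\lambda(z^*-x)=0$, condition~\eqref{eq:local} gives
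\begin{equation}
\label{eq:e}
e:=\nabla\bar f_C(z)-\nabla\bar f_C(z^*)+\lambda(z-z^*)=\bar d_C-\bar d+e',
\end{equation}
with $\|e'\|\le\xi$. The set $C$ is a uniform $s$-set, independent of the $d_j$. Hence, conditionally on earlier rounds,
\[
\E\|\bar d_C-\bar d\|^2\le\frac{mV}{s(n-1)}\le\frac{\lambda V}{2L},
\]
and so $\E\|e\|^2\le\lambda V/L+2\xi^2$.

Take the inner product of~\eqref{eq:e} with $z-z^*$. Cocoercivity of each $\nabla f_j$ gives $\|z-z^*\|\le\|e\|/\lambda$ and
\begin{align*}
\frac1{Ls}\sum_{j\in C}&\|\nabla f_j(z)-\nabla f_j(z^*)\|^2\\
&\le\|e\|\|z-z^*\|-\lambda\|z-z^*\|^2\le\frac{\|e\|^2}{4\lambda}.
\end{align*}
Every sample receives an anchor $z_i$ for which it belongs to $C_i$. Summing over $i$ shows that the next value of $V$ satisfies
\[
\E V^+\le V/2+L\xi^2/\lambda .
\]
Set $\xi=\lambda\omega R/3$. After $O(\log(n/\omega))$ rounds, $\E V\le3L\xi^2/\lambda$. In the following round, $\E\|z_1-z^*\|^2\le5\xi^2/\lambda^2\le\omega^2R^2$.

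The local gradient steps, with step size $1/(L+\lambda)$, contract by a factor $1-\Omega(n^{-2})$. Polynomially small rounding errors therefore do not prevent~\eqref{eq:local}.

\textit{Case $m>n/2$.} The function $\Phi=F+\frac\lambda2\|\cdot-x\|^2$ is $\lambda$-strongly convex. It is an average of convex $L'$-smooth functions, where $L'=L+\lambda=O(n\lambda)$. By~\cite[Theorem~1]{svrg}, an SVRG epoch with step size $1/(10L')$ and length $\lceil50L'/\lambda\rceil$ halves the expected optimality gap. It costs $O(n)=O(m)$ uploads.

Each inner step is nonexpansive in the iterate, so rounding errors accumulate at most additively within an epoch. A perturbation $\zeta$ turns a gap $\Phi(z)-\Phi(z^*)$ into at most $\frac32(\Phi(z)-\Phi(z^*))+\frac32L'\|\zeta\|^2$. A rounded epoch thus contracts the expected gap by $3/4$, up to a polynomially small term. So $O(\log(n/\omega))$ epochs suffice.\hfill$\square$

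\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
\textit{Class (N).} Round all registers finely enough that rounding contributes at most $L\eta$ to $\hat g$ and at most $\eta/2$ to a step. Each step then has length at most $2\eta$, and a block moves $y$ by at most $4\eta/\delta$.

Between two full passes over $M$, the sampling errors in $g$ form a martingale with fewer than $\mu$ increments. Each has second moment at most $\delta^2L^2(4\eta/\delta)^2/\mu$. Their sum therefore has expected norm at most $4L\eta$. Since $F_M$ is $\delta L$-smooth, holding $g$ fixed during a block adds at most $4L\eta$. Thus $e=\hat g-\nabla F(y)$ satisfies $\E\|e\|\le9L\eta$.

We have $\ip{\nabla F(y)}{\hat g/\|\hat g\|}\ge\|\nabla F(y)\|-2\|e\|$. By smoothness, one step changes $F$ by at most
\[
-\frac\eta2\|\nabla F(y)\|+2\eta\|e\|+2L\eta^2 .
\]
Summing over $N$ steps gives
\begin{equation}
\label{eq:ngd}
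\E\|\nabla F(\hat y)\|\le\frac{2\Delta}{N\eta}+40L\eta\le\frac\eps3 .
\end{equation}
Markov's inequality gives correctness. There are at most $\delta N+1$ blocks, so
\[
U\le n+(\mu+m/\mu)(\delta N+1)=O(n+\delta\sqrt m\,\kappa).
\]

\textit{Class (C).} The envelope $E(x)=\min_z\{F(z)+\frac\lambda2\|z-x\|^2\}$ is convex and $\lambda$-smooth, with $\nabla E(x)=\lambda(x-\prox(x))$. It has the same minimizer $y^*$ and minimum $F^*$ as $F$. Let $\Pi$ be the projection onto the ball of radius $R$. From $x_0=v_0=0$, with $\alpha_i=2/(i+2)$, run the accelerated scheme~\cite{at}
\begin{align*}
w_i&=(1-\alpha_i)x_i+\alpha_iv_i,\\
v_{i+1}&=\Pi\big(v_i-(w_i-z_i)/\alpha_i\big),\\
x_{i+1}&=(1-\alpha_i)x_i+\alpha_iv_{i+1}.
\end{align*}
Here $z_i$ is the estimate of $\prox(w_i)$ from Lemma~\ref{lem:prox}. Iterates are rounded toward zero with error at most $\omega R$. Smoothness, convexity and the projection inequality give
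\begin{align*}
E(x_{i+1})-F^*\le{}&(1-\alpha_i)(E(x_i)-F^*)+\zeta_i\\
&+\tfrac12\alpha_i^2\lambda\big(\|v_i-y^*\|^2-\|v_{i+1}-y^*\|^2\big).
\end{align*}
All iterates lie in the ball, so the error term satisfies $\E|\zeta_i|=O(\lambda R^2\omega)$. Dividing by $\alpha_i^2$ and summing over $i<N$ yields
\[
\E E(x_N)-F^*\le\frac{2\lambda R^2}{(N+1)^2}+O(N\lambda R^2\omega).
\]
Take $N=\lceil6R\sqrt{\lambda/\eps}\rceil=O(1+\sqrt m\,\kappa/n)$, and output an estimate $\hat y$ of $\prox(x_N)$. By smoothness and $F(\prox(x))\le E(x)$,
\[
F(\hat y)-F^*\le2(E(x_N)-F^*)+L\|\hat y-\prox(x_N)\|^2 .
\]
For $\omega=(n\kappa)^{-O(1)}$, the expectation is at most $\eps/3$. This gives correctness, and Lemma~\ref{lem:prox} gives the cost.

\textit{Memory and queries.} Besides the cache and the buffer, both protocols store $O(1)$ vectors and counters. Measure gradients in units of $G_0$ and distances in units of $G_0/L$. The required precision is inverse polynomial in $np\kappa$. In class (N), all magnitudes are polynomial in $n\kappa G/G_0$.

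In class (C), a round or an epoch multiplies the distance to $z^*$ by at most $\mathrm{poly}(n)$, apart from the tolerance. Each proximal step has $O(\log(n\kappa))$ of them. Hence $W$ bits always suffice, and each local solve ends within $O(n^2\log^2(n\kappa))$ gradient steps. In both classes the number of queries is polynomial in $n$ and $\kappa$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:phases}}
\label{app:phases}
\subsection{Locks}
Put $\gamma=\sqrt k/(8n)$ and let $d>n$. Draw a uniformly random orthonormal frame $e_1,\dots,e_n$ in $\R^d$. A \emph{lock} consists of a secret $v$ and shares $q_1,\dots,q_n$, defined by
\[
v=n^{-1/2}\sum_je_j,\qquad q_j=e_j+(\gamma-n^{-1/2})v.
\]
Then $\|v\|=1$, $\|q_j\|\le1$, $\ip{q_j}v=\gamma$ and $\frac1n\sum_jq_j=\gamma v$.

Suppose that a vector $u$ is chosen from independent information and at most $n-k$ adaptively selected shares. We claim that
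\begin{equation}
\label{eq:lock}
\Pr\big[\ip vu>\|u\|/4\big]\le e^{-(d-n)/128}.
\end{equation}
Let $J$ index the selected shares. For $x=\sum_{j\in J}\alpha_jq_j$ and $\sigma=\sum_j\alpha_j$, we have $\ip xv=\gamma\sigma$ and
\[
\|x\|^2\ge\sum_j\alpha_j^2-\frac{\sigma^2}n\ge\frac{\sigma^2}{n-k}-\frac{\sigma^2}n\ge\frac{k\sigma^2}{n^2}.
\]
So the projection of $v$ onto the span of these shares has norm at most $\gamma n/\sqrt k=1/8$. Given the shares, the law of $v$ is invariant under rotations that fix them. The rest of $v$ therefore has a uniform direction in a space of dimension at least $d-n$. The spherical cap bound at height $1/8$ proves~\eqref{eq:lock}.

\subsection{Class (N)}
\textit{Construction.} Take $T$ independent locks $(v_i,q_{i1},\dots,q_{in})$ and $y=(y_1,\dots,y_T)\in\R^{dT}$. Put
\[
\pi(u)=\frac u{\sqrt{1+\|u\|^2}},\qquad z_i=\ip{v_i}{\pi(y_i)},\qquad z_0=1.
\]
Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Define $f_0(y)=\gamma\|y\|^2/4$ and
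\begin{equation}
\label{eq:chain}
f_j(y)=f_0(y)-\sum_{i=1}^T\Psi(z_{i-1})\big(\gamma+\ip{q_{ij}}{\pi(y_i)}\big).
\end{equation}
Each summand involves at most two adjacent blocks. It is bounded by an absolute constant, as are its first two derivatives. Hence all these functions are $c_1$-smooth. Moreover $|f_j-f_0|\le2T$, $\|\nabla(f_j-f_0)\|=O(\sqrt T)$ and $\|\nabla f_j(0)\|\le1$. The average is
\[
F(y)=\frac\gamma4\|y\|^2-\gamma\sum_{i=1}^T\Psi(z_{i-1})(1+z_i),
\]
so $F(0)-\inf F\le2\gamma T$.

\textit{The gradient is large if $z_T<1/2$.} Let $i$ be the first index with $z_i<1/2$. Write $z=z_i$, $v=v_i$, $u=y_i$ and $w=\sqrt{1+\|u\|^2}$. Then $\nabla_{y_i}F=\gamma g$, where
\[
g=\frac u2-\frac Aw\big(v-z\pi(u)\big),\qquad A=1+\Psi'(z)(1+z_{i+1}).
\]
For $i=T$ we have $A=1$ instead. In all cases $A\ge1$ and
\[
-\ip gv=A(1-z^2)/w-wz/2 .
\]
This is at least $1/4$ if $z\le-1/2$. It is at least $1/(4\sqrt2)$ if $|z|<1/2$ and $\|u\|\le1$.

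If $|z|<1/2$ and $\|u\|>1$, then $|\ip vu|\le\|u\|/\sqrt2$. The component of $g$ orthogonal to $u$ then has norm at least $A/(\sqrt2w)$. Since $\|v-z\pi(u)\|\le1$, we get
\[
\|g\|\ge1/2-A/w\ge1/2-\sqrt2\|g\|.
\]
In every case, $\|\nabla F\|\ge\gamma/6$.

\textit{Each phase opens at most one lock.} Consider a reference run in which queries in phase $P$ are answered using only the summands $i\le P$ of~\eqref{eq:chain}. During phase $P$, this run has seen at most $n-k$ shares of lock $P$ and nothing of later locks.

Take $d=n+O(\log(2TQ))$. By~\eqref{eq:lock} and a union bound, with probability at least $0.98$, every query or output in any phase $P$ has $z_i<1/4$ for all $i\ge P$. On this event the omitted summands vanish near every query, so the true run equals the reference run. If it has at most $T$ phases, its output has $\|\nabla F\|\ge\gamma/6$.

\textit{Scaling.} Replace each $f_j(y)$, including $f_0$, by $(L\theta^2/c_1)f_j(y/\theta)$, where
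\[
\theta=\frac{12c_1\eps}{L\gamma},\qquad T=\Big\lfloor\frac{\gamma\kappa}{288c_1}\Big\rfloor .
\]
The gap is now at most $\Delta$, the gradient threshold is $2\eps$, and $\|\nabla f_j(0)\|\le12\eps/\gamma\le G_0$. We may take $H=O(\Delta/\gamma+\sqrt{L\Delta/\gamma})$. For small $c$ we have $T\ge P_0$, as required.

\subsection{Class (C)}
The gates in~\eqref{eq:chain} are not convex. We instead route a flow through a layered graph, with a lock at each node that hides whether the node is blocked.

\textit{Construction.} The nodes are pairs $\nu=(i,w)$, with level $0\le i\le T$ and label $w\in\{0,1\}^\ell$. For $i<T$, the children $\nu0$ and $\nu1$ lie at level $i+1$. Their labels are obtained by dropping the first bit of $w$ and appending $0$ or $1$.

Independent fair bits $\sigma_1,\dots,\sigma_T$ define a path by $\nu_0=(0,0^\ell)$ and $\nu_i=\nu_{i-1}\sigma_i$. Let $\nu_i'$ be the other child of $\nu_{i-1}$. Each node has an independent lock $(v_\nu,q_{\nu1},\dots,q_{\nu n})$ and variables $y_\nu=(t_\nu,u_\nu)\in\R\times\R^d$. Define the \emph{full} and \emph{capped} cones
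\begin{align*}
\mathcal C&=\{(t,u):\|u\|\le t\},\\
\mathcal C_\nu'&=\{(t,u)\in\mathcal C:\ip{v_\nu}u\le t/2\}.
\end{align*}
Let $\mathcal C_\nu=\mathcal C$ on the path and $\mathcal C_\nu=\mathcal C_\nu'$ elsewhere. With $r=1/(2\sqrt T)$ and $\tau=\gamma r/(8T)$, define
\begin{align*}
2\varphi_j(y)={}&(r-t_{\nu_0})_+^2+\sum_{\text{level}(\nu)<T}(t_\nu-t_{\nu0}-t_{\nu1})_+^2\\
&+\sum_\nu\dist(y_\nu,\mathcal C_\nu)^2\\
&+\sum_\nu\big(\gamma t_\nu-\ip{q_{\nu j}}{u_\nu}-\tau\big)_+^2 .
\end{align*}
The four parts of $\varphi_j$ are convex, with smoothness constants at most $1$, $9$, $1$ and $2$. Let $y^*$ equal $(r,rv_\nu)$ on the path and zero elsewhere. Then $\|y^*\|\le1$ and $\varphi_j(y^*)=0$. Hence $0\le\varphi_j(y)\le13(\|y\|^2+1)$.

To make distant queries useless, put $f_0(y)=30\|y\|^2-31$ and
\[
f_j=f_0+\psi(\varphi_j-f_0).
\]
Here $\psi(x)$ equals $0$ for $x\le-1$, equals $(x+1)^2/4$ for $|x|\le1$, and equals $x$ for $x\ge1$. The map $(x,x')\mapsto x'+\psi(x-x')$ is convex and nondecreasing in both arguments, so $f_j$ is convex. Also $f_j\ge\varphi_j$, with equality for $\|y\|\le1$, while $f_j=f_0$ for $\|y\|\ge2$.

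It follows that all these functions are $c_2$-smooth, that $f_j-f_0$ and its gradient are $O(1)$, and that $\|\nabla f_j(0)\|=r\le1$. Moreover $\min F=F(y^*)=0$.

Call a node \emph{active} at $y$ if $\|y\|<2$ and $\|y_\nu\|>\tau/2$. At most $16/\tau^2$ nodes are active. An answer does not depend on the share $q_{\nu j}$ of an inactive node.

\textit{The gap is large if $\nu_T$ is inactive.} If $\|y\|\ge2$, then $F(y)\ge89$. Otherwise $t_{\nu_T}\le\tau/2$. Put
\[
x_0=(r-t_{\nu_0})_+,\qquad x_i=(t_{\nu_{i-1}}-t_{\nu_i}-t_{\nu_i'})_+.
\]
For the variables $(t,u)$ and secret $v$ of $\nu_i'$, put
\[
\alpha_i=\dist\big((t,u),\mathcal C'_{\nu_i'}\big),\quad \beta_i=(\gamma t-\gamma\ip vu-\tau)_+ .
\]
Jensen's inequality over $j$ gives
\[
2F(y)\ge x_0^2+\sum_{i=1}^T(x_i^2+\alpha_i^2+\beta_i^2).
\]
Adding $\ip vu-t/2\le2\alpha_i$ to $t-\ip vu\le(\beta_i+\tau)/\gamma$ gives $t_{\nu_i'}\le4\alpha_i+2(\beta_i+\tau)/\gamma$. Telescope along the path, and use $\gamma\le1/8$ and the Cauchy--Schwarz inequality:
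\begin{align*}
r&\le\frac\tau2+\frac{2T\tau}\gamma+x_0+\sum_{i=1}^T\Big(x_i+4\alpha_i+\frac{2\beta_i}\gamma\Big)\\
&\le\frac r2+\frac2\gamma\sqrt{8TF(y)} .
\end{align*}
Thus in both cases
\begin{equation}
\label{eq:gap}
F(y)\ge\gamma^2/(512T^2).
\end{equation}

\textit{Each phase advances at most $\ell$ levels.} Call a node \emph{old} in phase $P$ if it was active at a query in an earlier phase. Consider a reference run whose answers in phase $P$ use the following cones:
\begin{itemize}
\item the full cone at nodes that are not old;
\item the true cone $\mathcal C_\nu$ at old nodes of level at most $(P-1)\ell$;
\item the capped cone at all other old nodes.
\end{itemize}
We exclude two events in this run.

The first is that some query has $\ip{v_\nu}{u_\nu}>\|u_\nu\|/4$ at a node that is not old. The lock of such a node has entered the answers only through at most $n-k$ shares, all from the current phase. By~\eqref{eq:lock}, this event has probability at most $0.01$ for $d=n+O(\ell+\log(2TQ))$.

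The second is that a query or output in some phase $P$ activates a path node of level at least $P\ell$. The answers so far have used only the bits $\sigma_i$ with $i\le(P-1)\ell$. The label of any such path node is therefore still uniform. This event has probability at most $16(Q+1)\tau^{-2}2^{-\ell}$, which is at most $0.01$ for
\[
\ell=\lceil\log_2(1600(Q+1)/\tau^2)\rceil .
\]

Suppose that neither event occurs. At a node that is not old, the projection of $(t_\nu,u_\nu)$ onto $\mathcal C$ is a point $(t',u')$ with $u'$ a nonnegative multiple of $u_\nu$. Then $\ip{v_\nu}{u'}\le t'/4$, so this point also lies in $\mathcal C_\nu'$. The two cones therefore give the same value and gradient. An old node above level $(P-1)\ell$ is off the path, so its cone is indeed capped. Hence the true run equals the reference run. If it has at most $T/\ell$ phases, its output leaves $\nu_T$ inactive and satisfies~\eqref{eq:gap}.

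\textit{Scaling.} Replace each $f_j(y)$, including $f_0$, by $(LR^2/c_2)f_j(y/R)$, and take $T=\lfloor\gamma\kappa/(32\sqrt{c_2})\rfloor$. The gap in~\eqref{eq:gap} becomes at least $2\eps$, and $H=O(LR^2+LR)$. Since $\ell=O(\Lambda)$, we have $T/\ell\ge P_0$ for small $c$. The dimension is $(T+1)2^\ell(d+1)=\mathrm{poly}(n,\kappa,Q)$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Take $k=\lceil m/2\rceil$. If $P_0=0$, there is nothing to prove. Otherwise draw $f_1,\dots,f_n$ from Lemma~\ref{lem:phases}, ignoring any extra coordinates of $y$. Independently, draw $a_1,\dots,a_n$ uniformly from $\mathcal A$.

\textit{The instance.} Fix a smooth $\chi:\R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. For an integer $\varrho\ge1$, set
\[
h_j(a,y)=f_0(y)+\chi\Big(\frac{\|a-a_j\|^2}{\varrho^2}\Big)\big(f_j(y)-f_0(y)\big).
\]
Then $h_j(a_j,\cdot)=f_j$, and each $h_j(a,\cdot)$ is a convex combination of $f_0$ and $f_j$. The gradient of $h_j$ is $O(H/\varrho)$-Lipschitz in $a$. Both assumptions therefore hold for some $\varrho=O(1+H/L_a)$.

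Call a query $(j,a,y)$ a \emph{hit} on $j$ if $\|a-a_j\|<\varrho$. Any other query is answered by $f_0$ alone. Two integer points in a ball of radius $\varrho$ differ by a vector of $\ell_1$ norm at most $4\varrho^2$. Such a ball thus contains at most $Z=(2D+1)^{4\varrho^2}$ points of $\mathcal A$. Choose $D_0$ so that $D\ge D_0$ implies
\begin{equation}
\label{eq:B}
B\ge D\ge4n\log_2(2ZQ)+28 .
\end{equation}

\textit{No memory state can produce many activations.} Fix the functions $f_j$ and the random tape. Fix also a server state and a string of $\lfloor mB/4\rfloor$ bits. Run the server from that state, with that string as its uplink, until it halts, asks for a bit beyond the string, or has made $Q$ queries.

Reveal $a_j$ at the first hit on $j$. Until then, $a_j$ is conditionally uniform outside at most $QZ\le2^{B-1}$ excluded points. Each query is therefore a first hit with conditional probability at most $2Z2^{-B}$. The probability of hitting $n-k+1$ distinct samples is at most
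\[
\binom Q{n-k+1}(2Z2^{-B})^{n-k+1}\le(2ZQ)^n\,2^{-(n-m/2)B}.
\]
There are at most $2^{(n-m)B+mB/4}$ pairs of a state and a string. By a union bound and~\eqref{eq:B}, the probability that any pair produces that many hits is at most
\[
(2ZQ)^n2^{-mB/4}<0.01 .
\]
Outside this event, every segment of the actual run that hits $n-k+1$ distinct samples reads more than $mB/4$ bits. Because the union bound covers all states and strings, this holds however they were produced.

\textit{Combining the two bounds.} Now fix the activations and the tape. The server and the clients together form an algorithm that queries the $f_j$, with one query per hit. By Lemma~\ref{lem:phases}, the probability that it succeeds within $P_0$ phases is at most $0.02$.

Consider the segment from the first hit of one phase through the first hit of the next. It involves $n-k+1$ distinct samples, and different such segments share no uplink bits. Except with probability $0.03$, a successful run therefore reads more than $P_0mB/4$ bits. A protocol with $U<P_0m/4$ thus succeeds with probability at most $0.03$ on the random instance, so it is not correct. Since $k\ge m/2$, this proves~\eqref{eq:lower}.\hfill$\square$

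\end{document}
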